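\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Short proofs of Fresen's theorems on exponential and Gaussian behavior in tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fresen compared three classes of functions, after an affine change of variables, with
\[
\Lambda_n(x)=\exp\Big(-x_1-\pi\sum_{i=2}^n x_i^2\Big),
\]
allowing changes of sign in the quadratic terms. The first class consists of products $\prod\exp(-g_i(x_i))$ with each $g_i$ three times differentiable, at points where $g_i'\neq0$ and $g_i''>0$. The other two consist of homothetic functions and of exponentials of sums of homogeneous functions. These are treated under smoothness assumptions, at non-critical points of a ray on which the level set of the (leading) homogeneous function has nonzero curvature.

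We give shorter proofs of all three theorems and keep their error bounds and determinant formulas. The main simplification is that perturbations of lower degree are absorbed by one explicit shear.
\end{abstract}

\section{Introduction}

We begin with an outline; precise statements are in Section \ref{main}. Throughout, $n\geq2$, $|\cdot|$ is the Euclidean norm, and $x\in\R^n$ is written $(x_1,x')$ with $x'=(x_2,\ldots,x_n)$. Thus $\Lambda_n(x)=\exp(-x_1-\pi|x'|^2)$. For $f:\R^n\to(0,\infty)$ we put $g=-\log f$ and denote the Hessian of $g$ by $H_g$. Given $y\in\R^n$, the problem is to choose $T\in GL(n)$ so that the error $\delta$ in
\begin{equation}
\frac{f(y+Tx)}{f(y)}=\Lambda_n(x)\,e^{\delta(x)}  \label{goal}
\end{equation}
can be controlled. In general the squares $x_i^2$ must be allowed to carry signs.

The main result of Fresen \cite{Fr} is a solution of this problem, under smoothness and non-degeneracy assumptions, in three settings: coordinate independence, homotheticity and mixed homogeneity. We reprove all three theorems, together with the three complementary statements in his section of main results. Only calculus and linear algebra are used.

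To obtain (\ref{goal}) one makes the linear Taylor term of $g(y+Tx)$ equal to $x_1$ and the quadratic term close to $\pi|x'|^2$. The following example shows that a perturbation of lower degree can ruin the first requirement, and that repairing it costs almost nothing in the second.

\begin{example}
\label{ex}Let $g(x)=x_1^4+x_2^4+x_1^3$ and $y=(t,t)$. This is the opening example of \cite{Fr} with a cubic term added. Write $Tx=\alpha(1,1)+\beta(-1,1)$, and keep the value $\beta=t^{-1}\sqrt{\pi/12}\,x_2$ that works without the cubic term. The linear Taylor term is $(8t^3+3t^2)\alpha-3t^2\beta$, in which $3t^2\beta$ is of order $t$. We set this term equal to $x_1$ and solve:
\[
\alpha=\frac{x_1+3t^2\beta}{8t^3+3t^2}.
\]
For bounded $x$ and $t\to\infty$ we have $\alpha=O(t^{-2})$, so the quadratic term is still $12t^2\beta^2+O(1/t)$. Hence $g(y+Tx)-g(y)=x_1+\pi x_2^2+O(1/t)$.
\end{example}

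\subsection{Interpretation: extremes and rare events}

On the half-space $x_1\geq0$, the function $\Lambda_n$ is the joint density of one exponential and $n-1$ Gaussian variables, all independent. This is the Gauss-exponential law of Balkema and Embrechts \cite[Section 9]{BE}. They obtain it as a limit under conditioning on remote half-spaces, for light-tailed homothetic densities with smooth, positively curved level sets. Apart from \cite{Fr}, theirs is the closest earlier work. Coordinates adapted to a ray and a tangent hyperplane belong to that theory, as do the shears that preserve the limit; see also \cite{Ba}. Fresen explains how (\ref{goal}) leads to Poisson approximation at the edge of a large sample. We do not revisit that application.

\subsection{Interpretation: Laplace's method}

Where $\delta$ is small, (\ref{goal}) estimates integrals of $f$, with leading factor $f(y)|\det T|$. This is the reason for the determinant formulas below. Barbe \cite{Bar} studies such integrals through the curvature of level sets. Among his tools is the classical relation between that curvature and the Hessian, which is our Lemma \ref{level}. A high-dimensional theory is developed in \cite{KK}. In one variable, the scale $(g'')^{-1/2}$ that we use for products appears in \cite{BKR}.

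\subsection{Further discussion}

As in \cite{Fr}, the estimates come from Taylor's theorem. The matrices in the first two settings are Fresen's, since his statements prescribe their form. The proofs differ as follows.

For \emph{coordinate independence}, we scale the axes so that the Hessian is the identity. The determinant is then the volume of a prism over a cube, and the lemma on sections of ellipsoids in \cite{Fr} is not needed. The six error terms are read off from one identity.

For \emph{homotheticity}, the expansion of the homogeneous function $h$ is built in \cite{Fr} in stages: a mean value comparison of radial and normal displacements, an extension off the tangent hyperplane, and an improvement of the remainder. We read the Hessian directly from two facts: $h$ is constant on its level set, and $\nabla h$ is constant on a ray.

For \emph{mixed homogeneity}, the proof in \cite{Fr} moves the base point to a perturbed level set, rotates the tangent hyperplane, and normalizes the perturbed Hessian for each value of the parameter, by maps that must be chosen to converge. We keep the base point fixed, normalize only the leading term, and solve one scalar linear equation as in Example \ref{ex}. This also lowers the smoothness required from $C^3$ to $C^2$.

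Finally, the differential equations used in \cite{Fr} for Proposition \ref{growth} are replaced by the mean value theorem. The second half of that argument is the standard proof that a positive function whose derivative tends to zero is self-neglecting; see \cite{BKR,BO} for this notion.

\section{\label{main}Main results}

The statements in this section are those of \cite{Fr}, under the same names and in more compact notation. Differences are noted after each statement where they occur.

\begin{theorem}[coordinate independence]
\label{product}Let $g_1,\ldots,g_n:\R\to\R$ be three times differentiable, $g(x)=\sum_{i=1}^n g_i(x_i)$ and $f=e^{-g}$. Let $y\in\R^n$ satisfy $\nabla g(y)\neq0$ and $g_i''(y_i)>0$ for all $i$. There is a linear map $Q:\R^{n-1}\to\nabla g(y)^\perp$ such that
\[
Tx=\frac{\nabla g(y)}{|\nabla g(y)|^2}\,x_1+Qx'
\]
is invertible, with
\begin{equation}
|\det T|=(2\pi)^{(n-1)/2}\Big(\sum_{i=1}^n\frac{g_i'(y_i)^2}{g_i''(y_i)}\Big)^{-1/2}\Big(\prod_{i=1}^n g_i''(y_i)\Big)^{-1/2},  \label{det1}
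\end{equation}
and such that (\ref{goal}) holds for every $x\in\R^n$ with
\begin{align}
|\delta(x)|\leq{}&\frac12x_1^2|a|^2+\sqrt{2\pi}\,|x_1|\,|x'|\,|a|  \notag\\
&+\frac16|x_1|^3\sum_{i=1}^n|c_ia_i^3|+\sqrt{\frac\pi2}\,x_1^2\,|x'|\Big(\sum_{i=1}^nc_i^2a_i^4\Big)^{1/2}  \label{six}\\
&+\pi|x_1|\,|x'|^2\max_i|c_ia_i|+\frac{\sqrt{2\pi^3}}{3}|x'|^3\max_i|c_i|.  \notag
\end{align}
Here
\[
a_i=\frac{g_i'(y_i)\,g_i''(y_i)^{1/2}}{|\nabla g(y)|^2},\qquad
c_i=\frac{g_i'''(y_i+w_i)}{g_i''(y_i)^{3/2}},
\]
for some $w=w(x)\in\R^n$ with
\begin{equation}
\Big(\sum_{i=1}^n g_i''(y_i)w_i^2\Big)^{1/2}\leq|x_1|\,|a|+\sqrt{2\pi}\,|x'|.  \label{w}
\end{equation}
\end{theorem}

In \cite{Fr} every $g_i'(y_i)$ is assumed to be nonzero, and $a_i^2$ is written as
\[
\frac{g_i'(y_i)^4}{|\nabla g(y)|^4}\cdot\frac{g_i''(y_i)}{g_i'(y_i)^2}.
\]
With this substitution, (\ref{six}) and (\ref{w}) are his bounds term for term. The next statement concerns ratios of the kind that appear in them.

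\begin{proposition}
\label{growth}Let $\varepsilon>0$, and let $\omega:(0,\infty)\to\R$ be differentiable with $t^{1/\varepsilon}\omega(t)\to\infty$ as $t\to\infty$. Then $\liminf_{t\to\infty}|\omega'(t)|/\omega(t)^{1+\varepsilon}=0$. If this ratio tends to $0$, then for every $r>0$,
\[
\lim_{t\to\infty}\ \sup_{|s|\leq r\omega(t)^{-\varepsilon}}\frac{|\omega'(t+s)|}{\omega(t)^{1+\varepsilon}}=0.
\]
\end{proposition}

Suppose that $\M\subset\R^n$ is a $C^k$ hypersurface near $\theta\in\M$, where $k\geq2$, and let $\mathbf n$ be a unit normal at $\theta$. For a suitable orthonormal basis $v_2,\ldots,v_n$ of $\mathbf n^\perp$, the hypersurface is parametrized near $\theta$ by
\begin{equation}
z\mapsto\theta+\sum_{i=2}^nz_iv_i+\psi(z)\mathbf n,\qquad
\psi(z)=\frac12\sum_{i=2}^n\kappa_iz_i^2+o(|z|^2),  \label{graph}
\end{equation}
with $\psi$ of class $C^k$. The $\kappa_i$ are the principal curvatures with respect to $\mathbf n$, and $\kappa(\theta)=\prod\kappa_i$ is the Gauss-Kronecker curvature. We call a function $q$ $p$-homogeneous if $q(\alpha x)=\alpha^pq(x)$ for all $x$ and all $\alpha>0$.

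\begin{theorem}[homotheticity]
\label{homothetic}Let $h:\R^n\to\R$ be continuous and $1$-homogeneous, and let $\theta\in\M=\{|h|=1\}$. Assume that $\M$ is $C^3$ near $\theta$ and that $\kappa(\theta)\neq0$. Put $\sigma=h(\theta)$, and take the principal curvatures with respect to $\mathbf n=-\sigma\nabla h(\theta)/|\nabla h(\theta)|$. Let $\rho:\R\to\R$ be $C^2$ and $f=\exp(-\rho\circ h)$.

There are $C>0$ and an injective linear map $Q:\R^{n-1}\to\R^n$ with the following property. For any $t>0$ such that $\lambda=t\rho'(t\sigma)\neq0$, set
\[
T_tx=\frac{\sigma x_1}{\rho'(t\sigma)}\,\theta+\sqrt{\frac t{|\rho'(t\sigma)|}}\,Qx',\qquad
\varepsilon_i=\sgn(\lambda\sigma\kappa_i).
\]
Then for every $x\in\R^n$,
\[
\frac{f(t\theta+T_tx)}{f(t\theta)}=\exp\Big(-x_1-\pi\sum_{i=2}^n\varepsilon_ix_i^2+\delta(x,t)\Big),
\]
where
\begin{gather*}
|\delta(x,t)|\leq C\,\frac{|\rho''(t\sigma+s)|}{\rho'(t\sigma)^2}\big(x_1^2+|x'|^4+E^2\big)+CE,\\
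E=\min\Big\{\frac{x_1^2}{|\lambda|}+|x'|^2,\ \frac{|x_1|^3}{\lambda^2}+\frac{|x'|^3}{|\lambda|^{1/2}}\Big\},
\end{gather*}
for some $s$ with $|s|\leq C|\rho'(t\sigma)|^{-1}(|x_1|+|x'|^2+E)$. Moreover,
\begin{equation}
|\det T_t|=|\kappa(\theta)|^{-1/2}(2\pi t)^{(n-1)/2}\big(|\nabla h(\theta)|\,|\rho'(t\sigma)|\big)^{-(n+1)/2}.  \label{det2}
\end{equation}
If $h$ is a norm and $\rho$ increases on $[0,\infty)$, then every $\varepsilon_i=1$. If, further, $\M$ is $C^3$ with nonzero Gauss-Kronecker curvature everywhere, then one constant $C$ serves for all $\theta\in\M$.
\end{theorem}

The existence of $\nabla h(\theta)$ follows from the hypotheses, as we shall check. The quantity $E$ is called $\min\{I,II\}$ in \cite{Fr}. The absolute value on $\rho'$ in (\ref{det2}) appears in the proof there, though not in the statement.

\begin{theorem}[mixed homogeneity]
\label{mixed}Let $m\geq2$, and for $1\leq i\leq m$ let $q_i:\R^n\to\R$ be $p(i)$-homogeneous, where $p(1)>p(i)>0$ for $i\geq2$. Let $f=\exp(-\sum_{i=1}^m q_i)$ and $\theta\in\M=\{|q_1|=1\}$. Assume that every $q_i$ is $C^2$ near $\theta$ and that $\kappa(\theta)\neq0$. Then there are signs $\varepsilon_2,\ldots,\varepsilon_n\in\{\pm1\}$ and matrices $T_t\in GL(n)$, $t\geq1$, such that
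\[
\lim_{t\to\infty}\frac{f(t\theta+T_tx)}{f(t\theta)}=\exp\Big(-x_1-\pi\sum_{i=2}^n\varepsilon_ix_i^2\Big)
\]
uniformly for $x$ in compact sets.
\end{theorem}

In \cite{Fr} the $q_i$ are required to be $C^3$ on $\R^n\setminus\{0\}$. The last two statements concern exact identities.

\begin{theorem}[finding $T$]
\label{find}Let $f:\R^n\to(0,\infty)$, $y\in\R^n$ and $T\in GL(n)$ satisfy $f(y+Tx)/f(y)=e^{-\xi(x)}$ for all $x$, where $\xi$ is $C^2$ near $0$, $\nabla\xi(0)=e_1$ and $H_\xi(0)=\diag(0,2\pi,\ldots,2\pi)$. Then
\[
A=\frac1{2\pi}H_g(y)+\nabla g(y)\nabla g(y)^\top
\]
is positive definite, $Te_1=A^{-1}\nabla g(y)$, and $T=A^{-1/2}F^\top$ for some $F\in O(n)$ with $FA^{-1/2}\nabla g(y)=e_1$. If $e^{-\xi}=\Lambda_n$, then $f(y+A^{-1/2}U^\top x)/f(y)=\Lambda_n(x)$ for all $x$ and every $U\in O(n)$ with $UA^{-1/2}\nabla g(y)=e_1$.
\end{theorem}

\begin{theorem}[homogeneity of $\Lambda_n$]
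\label{self}For each $y\in\R^n$ there is $T\in GL(n)$ such that $\Lambda_n(y+Tx)=\Lambda_n(y)\Lambda_n(x)$ for all $x\in\R^n$.
\end{theorem}

\section{Proofs}

Both determinants are computed as base times height. If the last $n-1$ columns of a matrix are nonzero and orthogonal, the absolute value of its determinant is the product of their lengths and the distance from the first column to their span.

\begin{proof}[Proof of Theorem \ref{product}]
Let $D=\diag(g_i''(y_i)^{1/2})$ and $b=D^{-1}\nabla g(y)$, so that $\ip ab=1$. Let $V$ be $\sqrt{2\pi}$ times a linear isometry from $\R^{n-1}$ onto $b^\perp$, and put $Q=D^{-1}V$. Then $Q$ maps into $\nabla g(y)^\perp$ and
\[
DTx=x_1a+Vx'.
\]
The distance from $a$ to $b^\perp$ is $1/|b|$. Hence $|\det DT|=(2\pi)^{(n-1)/2}/|b|$, which is (\ref{det1}).

Fix $x$ and write $v=Vx'$. Apply Taylor's theorem with Lagrange remainder to $\tau\mapsto g(y+\tau Tx)$. With $w=\tau Tx$ for some $\tau\in(0,1)$, it gives
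\[
g(y+Tx)-g(y)=x_1+\frac12|x_1a+v|^2+\frac16\sum_{i=1}^nc_i(x_1a_i+v_i)^3.
\]
Since $|v|=\sqrt{2\pi}\,|x'|$, the inequality $|Dw|\leq|x_1a+v|$ gives (\ref{w}), and
\begin{align*}
-\delta(x)={}&\frac12x_1^2|a|^2+x_1\ip av+\frac16x_1^3\sum c_ia_i^3+\frac12x_1^2\sum c_ia_i^2v_i\\
&+\frac12x_1\sum c_ia_iv_i^2+\frac16\sum c_iv_i^3.
\end{align*}
Use the Cauchy-Schwarz inequality in the two terms that are linear in $v$, and $\sum|v_i|^k\leq|v|^k$ $(k=2,3)$ in the last two. The result is (\ref{six}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{growth}]
For large $t$ the function $\varphi=\omega^{-\varepsilon}$ is defined and positive, $\varphi(t)=o(t)$, and $|\varphi'|=\varepsilon|\omega'|/\omega^{1+\varepsilon}$. At some point of $(t,2t)$ the derivative $\varphi'$ equals $(\varphi(2t)-\varphi(t))/t=o(1)$. This proves the first claim. If $\varphi'\to0$ and $|s|\leq r\varphi(t)$, then for large $t$ we have $t+s\geq t/2$ and
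\[
\Big|\frac{\varphi(t+s)}{\varphi(t)}-1\Big|\leq r\sup_{u\geq t/2}|\varphi'(u)|\to0.
\]
Thus $\omega(t+s)/\omega(t)\to1$ and $\omega'(t+s)/\omega(t+s)^{1+\varepsilon}\to0$, both uniformly in such $s$. The second claim follows.
\end{proof}

The next two theorems share the following textbook computation.

\begin{lemma}
\label{level}Let $q$ be $C^2$ near $\theta$, with $\sigma=q(\theta)\in\{\pm1\}$ and $\nabla q(\theta)\neq0$. Parametrize $\{|q|=1\}$ as in (\ref{graph}) with $\mathbf n=-\sigma\nabla q(\theta)/|\nabla q(\theta)|$, and suppose that $\kappa(\theta)\neq0$. Then
\[
Qx'=\sum_{i=2}^n\Big(\frac{2\pi}{|\nabla q(\theta)|\,|\kappa_i|}\Big)^{1/2}x_iv_i
\]
maps $\R^{n-1}$ bijectively onto $\nabla q(\theta)^\perp$, and
\[
\frac12\ip{Qx'}{H_q(\theta)Qx'}=\pi\sum_{i=2}^n\sgn(\sigma\kappa_i)\,x_i^2.
\]
\end{lemma}

\begin{proof}
The $v_i$ form a basis of $\nabla q(\theta)^\perp$. For $v=\sum z_iv_i$ and small $\tau$ we have $q(\theta+\tau v+\psi(\tau z)\mathbf n)=\sigma$. Differentiating twice at $\tau=0$ gives $\ip v{H_q(\theta)v}=\sigma|\nabla q(\theta)|\sum\kappa_iz_i^2$. Now take $v=Qx'$.
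\end{proof}

\begin{proof}[Proof of Theorem \ref{homothetic}]
The vector $\theta$ is not tangent to $\M$ at $\theta$. If the differentiability of $h$ at $\theta$ is granted, this follows from Euler's identity $\ip{\nabla h(\theta)}\theta=\sigma$. The note after the proof deduces it from $\kappa(\theta)\neq0$ without that assumption. By the inverse function theorem, the map $(r,u)\mapsto ru$ on $\R\times\M$ is therefore a $C^3$ diffeomorphism near $(1,\theta)$. There $h(ru)=\sigma r$, so $h$ is $C^3$ near $\theta$.

Let $H=H_h(\theta)$. Since $\nabla h$ is constant along the ray through $\theta$, we have $H\theta=0$. Below, $C$ denotes constants independent of $x$ and $t$. For all $v\in\R^n$,
\begin{equation}
\begin{gathered}
h(\theta+v)=\sigma+\ip{\nabla h(\theta)}v+\tfrac12\ip v{Hv}+R(v),\\
|R(v)|\leq C\min\{|v|^2,|v|^3\}.
\end{gathered}  \label{R}
\end{equation}
Near $v=0$ this is Taylor's theorem. For $v$ bounded away from $0$ it follows from $|h(z)|\leq C|z|$.

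Take $Q$ from Lemma \ref{level} with $q=h$, and substitute
\[
v=t^{-1}T_tx=\lambda^{-1}\sigma x_1\theta+|\lambda|^{-1/2}Qx'
\]
in (\ref{R}). Euler's identity, the relation $H\theta=0$ and the lemma give
\[
\Delta:=\lambda\big(h(\theta+v)-\sigma\big)=x_1+\pi\sum_{i=2}^n\varepsilon_ix_i^2+\lambda R(v).
\]
As $|v|\leq C(|x_1|/|\lambda|+|x'|/|\lambda|^{1/2})$, we obtain
\begin{equation}
|\lambda R(v)|\leq CE,\qquad|\Delta|\leq|x_1|+\pi|x'|^2+CE.  \label{Delta}
\end{equation}
By homogeneity, $h(t\theta+T_tx)=t\sigma+\Delta/\rho'(t\sigma)$. Taylor's theorem for $\rho$ at $t\sigma$ now yields
\[
-\delta(x,t)=\lambda R(v)+\frac{\rho''(t\sigma+s)}{2\rho'(t\sigma)^2}\,\Delta^2
\qquad\text{for some }|s|\leq\frac{|\Delta|}{|\rho'(t\sigma)|}.
\]
With (\ref{Delta}), this proves the bounds on $\delta$ and $s$.

Put $K=|\nabla h(\theta)|\,|\rho'(t\sigma)|$. The last $n-1$ columns of $T_t$ are orthogonal, have lengths $(2\pi t/(K|\kappa_i|))^{1/2}$, and span $\nabla h(\theta)^\perp$. The first column lies at distance $1/K$ from this hyperplane. This gives (\ref{det2}).

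If $h$ is a norm and $\rho$ increases on $[0,\infty)$, then $\sigma=1$, $\lambda>0$, and $\kappa_i>0$ by convexity. So $\varepsilon_i=1$. Under the last hypothesis of the theorem, $h$ is $C^3$ on $\R^n\setminus\{0\}$, so (\ref{R}) holds uniformly on the compact set $\M$. The other constants depend only on the one in (\ref{R}) and on upper bounds for $|\theta|$ and $\|Q\|$. These bounds are uniform too, because $|\nabla h|$ and $\min_i\kappa_i$ are continuous and positive on $\M$.
\end{proof}

\noindent\textbf{Note:} We exclude tangency without assuming that $h$ is differentiable, a point left implicit in \cite{Fr}. Suppose that the tangent hyperplane $P$ at $\theta$ contains the origin. Near $\theta$, write $\M$ as the graph of a function $\varphi$ over $P$, so that $\varphi(\theta)=0$, $\nabla\varphi(\theta)=0$ and $H_\varphi(\theta)$ is invertible. A ray from the origin meets $\M$ at most once. Hence, for $z\in P$ near $\theta$, the function $r\mapsto\varphi(rz)/r$ is injective, and thus monotone, on a fixed closed interval around $1$. By continuity of its two end values, the direction of monotonicity is the same for all $z$ near $\theta$. Its derivative at $r=1$, namely $\ip{\nabla\varphi(z)}z-\varphi(z)$, therefore does not change sign near $z=\theta$, where it vanishes. So the gradient of this expression at $\theta$, which is $H_\varphi(\theta)\theta$, must be zero. This is impossible since $\theta\neq0$.

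\begin{proof}[Proof of Theorem \ref{mixed}]
Let $p=p(1)$. By Euler's identity, $\ip{\nabla q_1(\theta)}\theta=pq_1(\theta)\neq0$. Take $Q$ from Lemma \ref{level} with $q=q_1$, and set $\varepsilon_i=\sgn(q_1(\theta)\kappa_i)$. As $t\to\infty$,
\[
G_t(z):=t^{-p}g(tz)=q_1(z)+\sum_{i=2}^mt^{p(i)-p}q_i(z)
\]
converges to $q_1$ in $C^2$ on a small closed ball around $\theta$. In particular $\ell_t:=\nabla G_t(\theta)\to\nabla q_1(\theta)$. For large $t$ we may therefore define
\[
L_tx=Qx'+\frac{t^{-p/2}x_1-\ip{\ell_t}{Qx'}}{\ip{\ell_t}\theta}\,\theta,\qquad T_t=t^{1-p/2}L_t.
\]
For the remaining $t$, let $T_t$ be the identity. The coefficient of $\theta$ is chosen so that $\ip{\ell_t}{L_tx}=t^{-p/2}x_1$. Since $Q$ is injective and $\theta$ is not in its range, $L_t$ is invertible. Since that range is $\nabla q_1(\theta)^\perp$, we have $L_tx\to Qx'$ uniformly on compact sets.

For $x$ in a fixed compact set and $t$ large, Taylor's theorem gives
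\begin{align*}
g(t\theta+T_tx)-g(t\theta)&=t^p\big(G_t(\theta+t^{-p/2}L_tx)-G_t(\theta)\big)\\
&=x_1+\tfrac12\ip{L_tx}{H_{G_t}(\zeta)L_tx}
\end{align*}
for some $\zeta$ with $|\zeta-\theta|\leq t^{-p/2}|L_tx|$. The last term converges uniformly to $\frac12\ip{Qx'}{H_{q_1}(\theta)Qx'}=\pi\sum_{i=2}^n\varepsilon_ix_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{find}]
Differentiating $g(y+Tx)-g(y)=\xi(x)$ at $0$ gives $T^\top\nabla g(y)=e_1$ and $T^\top H_g(y)T=H_\xi(0)$. Hence $T^\top AT$ is the identity. So $A^{-1}=TT^\top$ is positive definite and $F=T^\top A^{1/2}$ is orthogonal. The three stated identities follow by substitution. Finally, $A^{-1/2}U^\top=TFU^\top$, and the orthogonal matrix $FU^\top$ fixes $e_1$, so it preserves $\Lambda_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{self}]
Take the shear $Tx=(x_1-2\pi\ip{y'}{x'},\,x')$ and expand $|y'+x'|^2$.
\end{proof}

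\end{document}
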